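\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\softmax}{\mathrm{softmax}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Kall}{K_{\mathrm{all}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tr}{\mathsf{T}}

\title{A short path to the convergence of entropy-optimal networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropy-optimal networks (EON) are trained by closed-form coordinate updates. The main theorem of Bassetti, Posp\'i\v{s}il, Groom, O'Kane and Horenko says that the training problem is well defined, that an iteration has linear cost, and that the iteration is monotone and leads to a solution. Its proof rests on fifteen lemmas. Here we derive it from one entropy inequality and one identity, without Lagrange multipliers, Hessian matrices, eigenvalue estimates or a fixed-point theorem. The same inequality gives uniqueness and geometric convergence of predictions under a weaker spectral condition. A separate elementary argument covers transition probabilities that tend to zero, which the original proof does not consider.
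\end{abstract}

\section{Introduction}
Most neural networks are fitted by gradient steps, whose length has to be tuned. In the entropy-optimal networks of \cite{eon}, each layer holds a probability vector, and the loss can be minimized exactly in each group of variables. The guarantee for this procedure is the training theorem \cite[Theorem~2.18]{eon}. A companion result \cite[Theorem~2.19]{eon} concerns prediction on unlabeled data.

The proofs in \cite{eon} take the subproblems one at a time. They use Karush--Kuhn--Tucker systems for the updates, a block Gershgorin bound on a Hessian for uniqueness, and a chain of softmax estimates followed by Banach's theorem for the rate. We know of no later proof.

\subsection{Alternating minimization and mean-field methods}
EON training is an alternating minimization of a free energy, in the tradition of \cite{ct,nh}. The softmax update is the Gibbs variational principle, which \cite{eon} takes from \cite{espa}. Its remainder is a relative entropy, and Pinsker's inequality \cite{cover} bounds that remainder from below.

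Passing from a quantitative decrease to coordinatewise optimal limit points is standard for continuous losses; see \cite{tseng,xy}, and \cite{baque} for a proximal mean-field method with bounded energy. The EON loss is discontinuous where transition probabilities vanish. For a different entropic iteration, \cite[Theorem~2.3]{sh} uses Pinsker's inequality to obtain stationarity on the face containing a limit point. We will obtain optimality over each entire simplex.

With the network parameters fixed, the updates have the form of coordinate ascent variational inference. Its contraction is studied through symmetrized relative entropy in \cite{bpy}, and through blockwise error recursions in \cite{ccp}. These works are the closest to our treatment of prediction, which ends with the classical diagonal dominance argument for the Gauss--Seidel method. The Lipschitz constant $1/2$ of softmax is also known \cite{eon,nair}.

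These tools are not new. Our contribution is to show that keeping the remainder in the Gibbs principle makes most of the original argument unnecessary, and to complete the passage to the limit. Everything we use beyond elementary calculus and compactness is proved below.

\section{Results}

\subsection{Notation}
We write $\PP^K$ for the probability simplex in $\RR^K$, and $\|\cdot\|$ for the Euclidean or spectral norm. Logarithms and inequalities act entrywise, with $\log 0=-\infty$, $e^{-\infty}=0$ and $0\cdot\infty=0$. As usual,
\[
\{\softmax(x)\}_i=\frac{e^{x_i}}{\sum_j e^{x_j}},
\qquad
\KL(p\,\|\,q)=\sum_{i:\,p_i>0}p_i\log\frac{p_i}{q_i}.
\]
The superscript $r$ counts iterations. An exponential or a logarithm counts as one operation.

\subsection{Formulation}
\paragraph{The learning problem}
The data are $X_t=(X_{d,t})_d\in\RR^{K_0}$ and $\pi_t\in\PP^{K_{N+1}}$, for $t=1,\dots,T$. The parameters $\epsilon_n,\delta_n$ are positive. A \emph{state} $z=(\Gamma,S,\theta)$ consists of centroids $S\in\RR^{K_0\times K_1}$, column-stochastic matrices $\theta^{(n)}\in\RR^{K_n\times K_{n+1}}$ for $1\le n\le N$, and layers $\Gamma=(\gamma_{(0)},\dots,\gamma_{(N+1)})$.

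Let $\gamma_{n,t}$ be the $t$-th column of $\gamma_{(n)}$. We require $\gamma_{n,t}\in\PP^{K_n}$ for $1\le n\le N$, and $\gamma_{N+1,t}=\pi_t$. All four settings of \cite{eon} for $\gamma_{(0)}$ are allowed. In the first three, $\gamma_{(0)}=ws^\tr$ with $w\in\PP^{K_0}$ and $s\in\PP^T$, where both factors, only $s$, or neither is held uniform. In the fourth, $\gamma_{(0)}$ is any element of $\PP^{K_0T}$.

Define the nonnegative matrices
\[
\{A_{0,t}\}_{d,k}=(X_{d,t}-S_{d,k})^2,
\qquad
A_{n,t}=A_n=-\delta_n\log\theta^{(n)}\quad(1\le n\le N),
\]
and put $\Kall=\sum_{n=1}^N K_nK_{n+1}$. The Euclidean EON loss is
\begin{equation}\label{eq:L}
L(z)=\sum_{t=1}^T\left(\sum_{n=0}^N\langle\gamma_{n,t},A_{n,t}\gamma_{n+1,t}\rangle
+\sum_{n=0}^{N+1}\epsilon_n\langle\gamma_{n,t},\log\gamma_{n,t}\rangle\right).
\end{equation}

\paragraph{Blocks and costs}
A \emph{block} is one of the free probability vectors in $\Gamma$. The part of $L$ that depends on a block $p$ of layer $n$ is
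\[
f_c(p)=\langle c,p\rangle+\epsilon\langle p,\log p\rangle,\qquad \epsilon=\epsilon_n .
\]
With $B_{:,t}=A_{0,t}\gamma_{1,t}$, its \emph{cost} $c$ is
\begin{equation}\label{eq:cost}
\begin{array}{c|cccc}
p&\gamma_{n,t}&w&s&\gamma_{(0)}\\ \hline
\rule{0pt}{2.6ex}c&A_{n-1,t}^\tr\gamma_{n-1,t}+A_n\gamma_{n+1,t}&Bs&B^\tr w&B.
\end{array}
\end{equation}
Here we used that the entropy of $ws^\tr$ is the sum of those of $w$ and $s$. Giving $w$ and $s$ separate positive weights, as in \cite[Lemma~2.15]{eon}, changes nothing below.

A \emph{solution} is a state of finite loss that cannot be improved by changing $(S,\theta)$ or any one block. The word is not defined in \cite{eon}, and Section~\ref{sec:example} shows that it cannot mean a global minimizer.

\paragraph{The algorithm}
Start from any state $z^0$ with $\theta^0>0$, so that the logarithms are finite. An iteration $z^r\mapsto z^{r+1}$ consists of the following updates from \cite{eon}.
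\begin{enumerate}
\item \emph{Sweep.} Visit the layers in the order $N,\dots,1,0$, and replace each block in turn by $p_c:=\softmax(-c/\epsilon)$, using its current cost.
\item \emph{Refit.} Put $\omega_{d,k,t}=\{\gamma_{0,t}\}_d\{\gamma_{1,t}\}_k$ and $M^{(n)}=\sum_t\gamma_{n,t}\gamma_{n+1,t}^\tr$, and let $m^{(n)}_j\le T$ be the column sums of $M^{(n)}$. Obtain each entry of $S$ and $\theta$ by division from
\begin{equation}\label{eq:fit}
S_{d,k}\sum_t\omega_{d,k,t}=\sum_t\omega_{d,k,t}X_{d,t},
\qquad
m^{(n)}_j\theta^{(n)}_{i,j}=M^{(n)}_{i,j}.
\end{equation}
If a divisor is zero, take $S_{d,k}=0$ or a uniform column, respectively.
\end{enumerate}
If $\theta>0$, the sweep makes layers $1,\dots,N$ positive, and the refit then returns $\theta>0$. Thus every iteration is defined.

\subsection{Analysis for the squared Euclidean distance}

\paragraph{Solution of the block problems}
\begin{lemma}[Gibbs principle with remainder]\label{lem:gibbs}
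Let $\epsilon>0$, and let $c\in[0,\infty]^K$ have a finite entry. For all $p\in\PP^K$,
\begin{equation}\label{eq:gibbs}
f_c(p)-f_c(p_c)=\epsilon\,\KL(p\,\|\,p_c)\ge\epsilon\|p-p_c\|^2 .
\end{equation}
Consequently, for finite costs $c,c'$,
\begin{equation}\label{eq:lip}
2\epsilon\|p_c-p_{c'}\|\le\|c-c'\| .
\end{equation}
\end{lemma}

\begin{proof}
The equality follows by substituting $c=-\epsilon\log p_c+\text{const}$. To prove $\KL(p\,\|\,q)\ge\|p-q\|^2$, we may assume that the left side is finite and discard the coordinates where $q_i=0$. Put $h=p-q$ and $\varphi(u)=\KL(q+uh\,\|\,q)$. Then $\varphi(0)=\varphi'(0)=0$, and for $0\le u<1$,
\[
\varphi''(u)=\sum_i\frac{h_i^2}{q_i+uh_i}\ge\|h\|_1^2\ge2\|h\|^2 .
\]
The first inequality is Cauchy--Schwarz. The second holds because $\sum_ih_i=0$ forces $|h_i|\le\|h\|_1/2$. Integrating twice gives \eqref{eq:gibbs}.

Now add \eqref{eq:gibbs} for $(c,p_{c'})$ and for $(c',p_c)$. The entropies cancel, leaving
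$2\epsilon\|p_c-p_{c'}\|^2\le\langle c-c',p_{c'}-p_c\rangle$, which implies \eqref{eq:lip}.
\end{proof}

\paragraph{Solution of the $S$ and $\theta$ problems}
Let $Z$ be the set of states that satisfy \eqref{eq:fit} and $|S_{d,k}|\le\max_t|X_{d,t}|$ for all $d,k$. It is closed and bounded, and every refit lands in it.

\begin{lemma}[Refit identity]\label{lem:fit}
The restriction of $L$ to $Z$ is finite and continuous. If $(\Gamma,S,\theta)\in Z$, then $(S,\theta)$ minimizes $L(\Gamma,\cdot,\cdot)$.
\end{lemma}

\begin{proof}
Omitting the superscript $(n)$, the part of $L$ that contains $\theta^{(n)}$ equals, on $Z$,
\[
-\delta_n\sum_{i,j}M_{i,j}\log\theta_{i,j}
=\delta_n\Big(\sum_jm_j\log m_j-\sum_{i,j}M_{i,j}\log M_{i,j}\Big).
\]
This is finite and continuous, as are the other terms of $L$. For any competitor $(S',\theta')$, expanding the squares and using \eqref{eq:fit} gives
\[
L(\Gamma,S',\theta')-L(\Gamma,S,\theta)
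=\sum_{d,k,t}\omega_{d,k,t}(S'_{d,k}-S_{d,k})^2
+\sum_{n,j}\delta_nm^{(n)}_j\,\KL\big(\theta^{(n)}_{:,j}\,\big\|\,\theta'^{(n)}_{:,j}\big)\ge0 .\qedhere
\]
\end{proof}

\subsubsection{Solution of the EON problem}

\begin{theorem}[Convergence and complexity of training]\label{thm:train}
For all data, all positive $\epsilon,\delta$, and each setting of $\gamma_{(0)}$:
\begin{enumerate}
\item[(i)] $L$ attains a finite minimum.
\item[(ii)] An iteration takes $\mathcal O(TK_0K_1+T\Kall)$ operations.
\item[(iii)] Each update minimizes $L$ exactly in its variables, and
\begin{equation}\label{eq:descent}
L(z^r)-L(z^{r+1})\ge\Big(\min_n\epsilon_n\Big)\sum_{\text{blocks }p}\|p^{r+1}-p^r\|^2 .
\end{equation}
\item[(iv)] A subsequence of the iterates converges to a solution $z^*$, and $L(z^r)\downarrow L(z^*)$. Moreover, every accumulation point with positive $\theta$ is a solution.
\end{enumerate}
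\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:fit}, refitting moves any state into $Z$ without increasing $L$, and $L$ is finite and continuous on this compact set.

(ii) A sweep forms each $A_{n,t}$ and multiplies it by at most two vectors. The products $Bs$ and $B^\tr w$ take $\mathcal O(TK_0)$ operations, and each softmax takes linear time. A refit needs $\mathcal O(T)$ operations for each of the $K_0K_1+\Kall$ entries of $(S,\theta)$.

(iii) Add \eqref{eq:gibbs} over the updates in the sweep, and apply Lemma~\ref{lem:fit} to the refit.

(iv) For $r\ge1$ the iterates lie in $Z$, so accumulation points exist. Let $z^r\to z^*\in Z$ along a subsequence. By Lemma~\ref{lem:fit} and monotonicity, $(S^*,\theta^*)$ is optimal for $\Gamma^*$ and $L(z^r)\downarrow L(z^*)$. By \eqref{eq:descent}, $p^{r+1}-p^r\to0$ for every block. Hence all states visited in the sweep from $z^r$ also tend to $z^*$ along the subsequence.

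If $\theta^*>0$, the costs $c^r$ used in that sweep tend to the costs $c^*$ at $z^*$, by continuity. If no accumulation point has positive $\theta$, Lemma~\ref{lem:zero} below supplies a subsequence with this same property. Each $c^*$ has a finite entry, because $L(z^*)<\infty$. Passing to the limit in $p^{r+1}=\softmax(-c^r/\epsilon)$ gives $p^*=p_{c^*}$. By Lemma~\ref{lem:gibbs}, no block can be improved.
\end{proof}

In particular, the stopping rule of \cite{eon}, a decrease smaller than $\tau$, is met within $1+(L(z^0)-\min L)/\tau$ iterations.

The pseudocode in \cite{eon} writes the $\Gamma$-step as an exact joint minimization, although its operation count is for a sweep. For that version every accumulation point is a solution, by Lemma~\ref{lem:fit} alone. Indeed, the losses still decrease, the iterates still lie in $Z$, and for each fixed $\Gamma$, along a subsequence tending to $z^*$,
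\[
L(z^*)\le L(z^{r+1})\le L(\Gamma,S^r,\theta^r)\longrightarrow L(\Gamma,S^*,\theta^*).
\]

For prediction, fix $S$, $\theta$, an unlabeled point and its input weights $\gamma_0$. Drop the index $t$, and minimize the corresponding summand of \eqref{eq:L} over $\gamma=(\gamma_1,\dots,\gamma_{N+1})$. Sweeps now start from a point of finite loss and visit layers $N+1,\dots,1$. Put $a_n=\|A_n\|$ for $1\le n\le N$, with value $\infty$ if an entry is infinite, and put $a_0=a_{N+1}=0$.

\begin{theorem}[Existence and uniqueness on unlabeled data]\label{thm:test}
The prediction problem has a minimizer $\hat\gamma$ of finite loss. After $\mathcal O(K_0K_1)$ operations to compute $A_0^\tr\gamma_0$, a sweep takes $\mathcal O(\Kall)$ operations. If
\begin{equation}\label{eq:cond}
a_{n-1}+a_n<2\epsilon_n\qquad(1\le n\le N+1),
\end{equation}
then $\hat\gamma$ is unique, and each sweep multiplies $\max_n\|\gamma_n-\hat\gamma_n\|$ by at most
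\[
q=\max_{1\le n\le N+1}\frac{a_{n-1}}{2\epsilon_n-a_n}<1 .
\]
\end{theorem}

\begin{proof}
Each term of the loss is lower semicontinuous on a compact set, so a minimizer exists. Since every column of $\theta^{(n)}$ has a positive entry, we can choose indices $j_{N+1},\dots,j_1$ with all $\theta^{(n)}_{j_n,j_{n+1}}>0$. The corresponding unit vectors have finite loss. The operation count follows from \eqref{eq:cost}.

Assume \eqref{eq:cond}. By \eqref{eq:gibbs}, each update leaves every minimizer unchanged. Let $e_n$ and $e_n^+$ be the distances $\|\gamma_n-\hat\gamma_n\|$ before and after a sweep, with $e_0=e^+_{N+2}=0$. By \eqref{eq:cost} and \eqref{eq:lip},
\begin{equation}\label{eq:rec}
2\epsilon_ne_n^+\le a_{n-1}e_{n-1}+a_ne_{n+1}^+ .
\end{equation}
Choosing $n$ with $e_n^+$ largest gives $\max_ne_n^+\le q\max_ne_n$. Applied to a second minimizer, for which $e^+=e$, this gives $e=0$.
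\end{proof}

The proof also covers the training $\Gamma$-problem with $S,\theta,\gamma_{(0)}$ fixed, where $e_{N+1}=e_{N+1}^+=0$. If instead $\gamma_0\in\PP^{K_0}$ is free, treat it as one more layer: put $a_0=\|A_0\|$ and $a_{-1}=0$, and let $n$ start at $0$.

\paragraph{Recovering the original conditions and rate}
The uniqueness condition of \cite[Lemma~2.12]{eon} is $\min_n\epsilon_n>\max_n(a_n+a_{n+1})$. It implies \eqref{eq:cond} with a factor of two to spare.

With the global softmax constant $1/2$, the convergence condition of \cite[Lemma~2.14]{eon} is $L_G+L_H<2$, where $L_G=\max_na_n/\epsilon_n$ and $L_H=\max_na_n/\epsilon_{n+1}$. It too implies \eqref{eq:cond}. Dividing \eqref{eq:rec} by $\epsilon_n$ and taking Euclidean norms gives $2\|e^+\|\le L_H\|e\|+L_G\|e^+\|$. Thus $\|e^+\|\le\tilde L\|e\|$ with $\tilde L=L_H/(2-L_G)<1$. The triangle inequality gives $(1-\tilde L)\|\gamma^0-\hat\gamma\|\le\|\gamma^1-\gamma^0\|$, and so we recover the estimate
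\[
\|\gamma^r-\hat\gamma\|\le\frac{(\tilde L)^r}{1-\tilde L}\,\|\gamma^1-\gamma^0\| .
\]
If softmax has a smaller Lipschitz constant $\lambda$ on the range of its arguments, replace $2$ by $1/\lambda$ from \eqref{eq:cond} onward.

\subsection{Vanishing transition probabilities}
The argument in \cite{eon} treats $\log\theta$ as finite and does not examine limits of the training iterates. The next lemma therefore has no counterpart there. It is needed only when every accumulation point has a zero in $\theta$. From Theorem~\ref{thm:train} it uses only (i) and (iii), which give $\Gamma^{r+1}-\Gamma^r\to0$.

\begin{lemma}[Convergence of the costs]\label{lem:zero}
Along some subsequence, $z^r$ tends to a state $z^*$, and the costs used in the sweep from $z^r$ tend entrywise in $[0,\infty]$ to the costs at $z^*$.
\end{lemma}

\begin{proof}
The costs of layer $0$ are polynomial in the state, so only layers $1\le n\le N$ matter. Put $\ell(x)=\log(eT/x)\ge1$ on $(0,1]$. The function $x\ell(x)$ is bounded and tends to $0$ with $x$. For $r\ge1$, let $\rho_n^r\ge1$ be the least number such that
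\[
\ell(x^r)\le\rho_n^r\,\ell(x^{r+1})\quad\text{for every entry $x$ of layer $n$},
\]
and set $\rho^r_{N+1}=1$. Constants $C\ge1$ below are independent of $r$.

Fix an entry $x$ of layer $n$, with scalar cost $c^r$. Apart from a bounded polynomial term when $n=1$, this cost is a sum of terms $\delta\,\tilde y\log(1/\vartheta^r)$. Here $y$ is an entry of an adjacent layer at the same $t$, and $\vartheta$ is the entry of $\theta$ joining $x$ and $y$. We have $\tilde y=y^r$ in layer $n-1$ and $\tilde y=y^{r+1}$ in layer $n+1$. Zero labels contribute nothing and are omitted. By \eqref{eq:fit}, $\vartheta^r\ge x^ry^r/T$. Since costs are nonnegative, $x^{r+1}\ge e^{-c^r/\epsilon_n}/K_n$. Hence
\begin{equation}\label{eq:log}
\tilde y\log(1/\vartheta^r)\le\tilde y\,\ell(x^r)+\rho^r_{n+1}\,\tilde y\,\ell(\tilde y),
\qquad
\ell(x^{r+1})\le C(1+c^r).
\end{equation}

Together these give $\ell(x^{r+1})/\ell(x^r)\le C\rho^r_{n+1}$. If $\rho_n^r>1$, one of these $TK_n$ ratios equals $1/\rho^r_n$. The product $P_n^r=\prod_x\ell(x^r)\ge1$ over layer $n$ therefore satisfies
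\[
\log\rho_n^r\le\log P_n^r-\log P_n^{r+1}+TK_n\log(C\rho^r_{n+1}).
\]
Sum over $r\le R$. Downward induction from $\rho^r_{N+1}=1$ gives $\sum_{r\le R}\log\rho_n^r=\mathcal O(R)$ for every $n$. So the nonnegative sequence $\sum_n\log\rho_n^r$ has a bounded subsequence. Refine it so that $z^r\to z^*$.

Along this subsequence $\tilde y\to y^*$. Each term of $c^r$ tends to its value at $z^*$, except possibly those with $y^*=\vartheta^*=0$, whose value is $0$. By \eqref{eq:log} and $\ell(x^r)\le\rho^r_n\ell(x^{r+1})$, these exceptional terms are $o(1)(1+c^r)$. If $c^*<\infty$, we get $c^r=c^*+o(1)(1+c^r)$, so $c^r\to c^*$. If $c^*=\infty$, one term tends to infinity and the others are nonnegative, so again $c^r\to c^*$.
\end{proof}

\subsection{A synthetic example}\label{sec:example}
Take $N=K_0=1$, $T=K_1=K_2=2$ and $\delta_1=\epsilon_1=1$. Let the data be $-1$ and $1$, with labels $(1,0)^\tr$ and $(0,1)^\tr$, and hold $\gamma_{(0)}$ uniform. Up to an additive constant,
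\[
L=\frac12\sum_{k,t}\{\gamma_{1,t}\}_k(X_t-S_k)^2+\sum_t\KL(\gamma_{1,t}\,\|\,\theta_{:,t}).
\]
The minimum $0$ is attained at $S=(-1,1)$ and $\gamma_{(1)}=\theta=I_2$. The state with $S=(0,0)$ and uniform columns in $\gamma_{(1)}$ and $\theta$ is fixed by the algorithm and has loss $1$. Thus training need not reach a global minimizer.

Now apply the optimal model to the point $0$. The loss is finite only if $\gamma_1=\gamma_2$ is a unit vector, and the two choices have equal loss. Thus uniqueness of predictions needs a hypothesis such as \eqref{eq:cond}. The statement of \cite[Theorem~2.19]{eon} omits one, but its proof invokes the condition of Lemma~2.12 there.

\section{Discussion}

\subsection{Key findings and implications}
Inequality \eqref{eq:gibbs} solves every block problem. Summed over a sweep, it gives the descent estimate. Added to its mirror image, it gives the recursion \eqref{eq:rec}, which settles uniqueness and the rate together. The table shows what replaces each part of the original argument.

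\begin{center}
\begin{tabular}{lll}
\toprule
Lemmas of \cite{eon}&Purpose&Replacement\\
\midrule
2.2, 2.6, 2.13, 2.15, 2.16&block updates and descent&inequality \eqref{eq:gibbs}\\
2.3--2.5&$S$, $\theta$ and existence&Lemma~\ref{lem:fit} and compactness\\
2.7--2.11&softmax estimates&two copies of \eqref{eq:gibbs}\\
2.12, 2.14&uniqueness and rate&recursion \eqref{eq:rec}\\
\bottomrule
\end{tabular}
\end{center}

The proof also shows that the training theorem needs no spectral condition, and that one sweep between refits is enough.

\subsection{Limitations and future directions}
Theorem~\ref{thm:train} gives convergence of the losses, and convergence of a subsequence of states to a solution. We do not prove that the entire sequence of training states converges, or that every accumulation point with a zero in $\theta$ is a solution. Neither statement is proved in \cite{eon}.

\end{document}
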